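# Exact Ordinal Dimension of Gaussian Clouds: Incompressibility, Its Boundary, and Random Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordinal dimension of a point cloud is the least Euclidean dimension in which some configuration has the same ordering of pairwise distances. Sao conjectured that $n$ Gaussian points in $\mathbb R^d$ have ordinal dimension $\Omega(n)$ when $d$ is at least proportional to $n$. We prove an exact form of this conjecture. For an absolute constant $\gamma>0$ and every $d\le n-n^{1-\gamma}$, the ordinal dimension is exactly $d$ with high probability. No map, however nonlinear or data-dependent, can then remove a single coordinate and keep all comparisons. For every larger $d$, the ordinal dimension is at least $n-n^{1-\gamma}$.

A polynomial margin is necessary. When $|d-n|\le n^{1/11}$, we construct an order-preserving embedding that saves at least $n^{1/11}$ dimensions. We also show that almost every abstract ordering of the pairs needs dimension $n-O(\sqrt{n\log n})$, improving the bound $n/(2+\delta)$ of Bilu and Linial.

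## 1. Introduction

Many uses of an embedding depend only on which of two distances is smaller. Nonmetric multidimensional scaling [2] is built on this observation: it allows any increasing distortion of the distances in the hope of reaching a lower dimension. The freedom looks largest for high-dimensional data, whose distances are nearly equal. This paper determines how many dimensions it saves for Gaussian data.

Sao [1] showed that a random projection can satisfy the Johnson–Lindenstrauss bound on a Gaussian cloud while its rankings fall to chance. His Conjecture D.2 concerns arbitrary embeddings. It asserts that, when $d$ is at least proportional to $n$, reproducing the distance ordering takes $\Omega(n)$ dimensions. We ask two sharper questions. Can even one dimension be saved? And how few points must there be before savings appear?

Earlier work approaches these questions from three sides.

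- **Abstract orderings.** Every strict ordering is realizable in $\mathbb R^{n-2}$ [3], a bound that Maldonado et al. [4] trace to Guttman and Lingoes. Bilu and Linial [5] showed that almost every ordering needs dimension $n/(2+\delta)$. The best general lower bound reported in [4] is $\lfloor n/2\rfloor+1$. Chatziafratis and Indyk [6] and Arvanitakis, Chatziafratis, and Luo [7] give related lower bounds for triplet comparisons. As noted in [1], counting abstract orderings does not settle the Gaussian case, because Gaussian orderings are far from uniform.
- **Consistency.** Kleindessner and von Luxburg [8] and Arias-Castro [9] show that comparisons asymptotically determine a sample that fills a domain of fixed dimension. Our samples have as few as $d+o(d)$ points.
- **Underlying rank.** Lienkaemper [10] bounds the rank of a matrix under unknown monotone distortions by Radon-type obstructions. We use such an obstruction only for bounded $d$.

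Our method treats a realization as a single unknown monotone function. We compress that function to $o(n)$ bits and refute each compressed candidate on held-out points. There are three results. First, the Gaussian ordinal dimension is exactly $d$ until $d$ is within $n^{1-\gamma}$ of $n$ (Section 3). Second, exactness fails in a polynomial window around $d=n$ (Section 4). Third, almost every abstract ordering needs $(1-o(1))n$ dimensions (Section 5). The proof of the first result is in Appendix A, and the other two proofs follow their statements.

## 2. The Realization Problem: One Unknown Monotone Function

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,I_d)$ vectors, and put $D_{ij}=|X_i-X_j|^2$. Points $Y_1,\dots,Y_n\in\mathbb R^m$ *realize* a strict ordering of the pairs if the numbers $W_{ij}=|Y_i-Y_j|^2$ occur in that order. The least such $m$ is the *ordinal dimension* of the ordering, called its AHMS dimension in [1]. We write $\operatorname{odim}(X)$ for the ordering of the $D_{ij}$. For $n\ge3$, almost surely $\operatorname{odim}(X)\le\min\{d,n-2\}$.

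Throughout, $\|\cdot\|$ is the operator norm, $J$ is the orthogonal projector onto $\mathbf 1^\perp$, and $c,C>0$ are absolute constants. "With high probability" refers to $n\to\infty$.

A realization satisfies $W_{ij}=\varphi(D_{ij})$, $i\ne j$, for an increasing function $\varphi$ that may depend on the whole sample. Its dimension enters through affine dependencies. If $\sum_j\alpha_j=0$, $v=\sum_j\alpha_jY_j$, and $z=\sum_j\alpha_j|Y_j|^2$, then

$$
(W\alpha)_i=z-2\langle v,Y_i\rangle,\qquad \alpha^\top W\alpha=-2|v|^2. \tag{1}
$$

An affine dependency, meaning $v=0$, therefore makes $W\alpha$ constant. This includes the coordinates outside the support of $\alpha$.

We also use one fact about gaps between distances. For distinct pairs $e,f$ and $d\ge2$,

$$
D_e-D_f\ \text{ has a density bounded by }C/\sqrt d. \tag{2}
$$

Indeed, if $a,b$ are the two difference vectors, then $D_e-D_f=\langle a-b,a+b\rangle$. The two factors are independent isotropic Gaussians, and conditioning on one gives (2).

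**Table 1.** Guide to the results. Each holds with high probability.

| Ordering | Ordinal dimension |
|---|---|
| Gaussian, $d\le n-n^{1-\gamma}$ | exactly $d$ |
| Gaussian, $d>n-n^{1-\gamma}$ | at least $n-n^{1-\gamma}$ |
| Gaussian, $\lvert d-n\rvert\le n^{1/11}$ | at most $\min\{d,n\}-n^{1/11}$ |
| Uniformly random | at least $n-\lceil6\sqrt{n\log n}\rceil$ |

## 3. Gaussian Orderings Cannot Lose a Dimension

**Theorem 3.1 (Exact ordinal dimension).** *There is an absolute constant $\gamma>0$ such that*

$$
\sup_{d\ge1}\ \Pr\bigl(\operatorname{odim}(X)<\min\{d,\ n-n^{1-\gamma}\}\bigr)\longrightarrow0 .
$$

In particular, $\operatorname{odim}(X)=(1-o(1))\min\{n,d\}$ with high probability, for every sequence $d=d(n)$. This proves the dimension statement of [1, Conjecture D.2] with the sharp constant.

The proof (Appendix A) has three steps.

1. A low-dimensional realization cannot be close to a regular simplex. Together with the triangle inequality, this lets us approximate $\varphi$ by one of $\exp(O(n^{3/4}\log^2n))$ fixed step functions.
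2. We hold out about $n^{0.9}$ points. For each step function, we use the remaining points to select the best candidate $\alpha$ for an affine dependency. The held-out coordinates of the resulting approximation to $W\alpha$ are far from constant, with a failure probability small enough for a union bound.
3. If a realization existed, then $\alpha$ would be an approximate dependency. Because the held-out set is random, (1) would make those coordinates nearly constant.

The exact value $d$ comes from step 2. If $\varphi$ has a substantial linear component, that component detects a $d$-dimensional space of candidates. Otherwise its nonlinear component detects almost the whole space. The split into linear and nonlinear components is familiar from random kernel matrices [11]. Testing a near-kernel vector against independent rows is a standard device in invertibility estimates [12].

## 4. Dimensions Can Be Saved Near $d=n$

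One might expect $\operatorname{odim}(X)=\min\{d,n-2\}$ throughout. The next theorem shows that the margin in Theorem 3.1 cannot be made subpolynomial.

**Theorem 4.1 (Order-preserving compression).** *Let $k=k(n)$ be integers with $\log n\le k=o(n^{1/10})$, and let $d\le n+k$. With high probability, $\operatorname{odim}(X)\le n-1-k$.*

The construction removes the $k$ weakest principal directions while holding every nearly tied distance fixed.

*Proof.* We may assume $d\ge n-k$, since otherwise $X$ itself suffices. On $\mathbf 1^\perp$, the centered Gram matrix $B=-\frac12JDJ$ has the law of $\Gamma\Gamma^\top$ for an $(n-1)\times d$ standard Gaussian matrix $\Gamma$. Let $\lambda>0$ be its $k$th smallest eigenvalue. Let the columns of $V\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for its $k$ smallest eigenvalues.

Szarek [13] proved that, for $j\le M/2$, the $j$th smallest singular value of an $M\times M$ standard Gaussian matrix is at most $Cj/\sqrt M$ with probability at least $1-Ce^{-cj^2}$. Embed $\Gamma$ in such a matrix with $M=n+k$, and take $j=2k+1$. Interlacing gives $\lambda\le Ck^2/n$ with high probability.

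The range of $V$ is a uniformly random $k$-dimensional subspace of $\mathbf 1^\perp$. Since $k\ge\log n$, Beta tails show that every row of $V$ has squared norm at most $Ck/n$ with high probability. For a suitable $h=C_1k^3/n^2$, every symmetric $k\times k$ matrix $A$ with $\|A\|\le2\lambda$ therefore satisfies

$$
\max_{i,j}|(VAV^\top)_{ij}|\le C\lambda k/n\le h/6. \tag{3}
$$

Call a pair $e$ *fragile* if $|D_e-D_f|\le h$ for some other pair $f$. Let $\Omega$ consist of the matrix positions of the fragile pairs and of the diagonal. By (2), $\mathbb E|\Omega|\le Ck^3n^{3/2}$, so $|\Omega|k^2/n^2\to0$ in probability. Let $\Delta(A)$ agree with $VAV^\top$ on $\Omega$ and vanish elsewhere. By (3), with high probability $\|\Delta(A)\|_F\le\lambda/10$ for all such $A$.

Define

$$
D'=D+2\bigl(VAV^\top-\Delta(A)\bigr).
$$

This matrix has zero diagonal. Fragile entries are unchanged, and all others move by at most $h/3$. Hence $D'$ and $D$ induce the same ordering.

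Split $\mathbf 1^\perp$ into the range of $V$ and its orthogonal complement. In these coordinates $B=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with $\|\Lambda_1\|=\lambda$ and $\Lambda_2\succeq\lambda\,\mathrm{Id}$. If $\Delta_{ab}$ are the blocks of $J\Delta(A)J$, then

$$
-\tfrac12JD'J=\begin{pmatrix}\Lambda_1-A+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Lambda_2+\Delta_{22}\end{pmatrix}.
$$

The lower right block is at least $0.9\lambda\,\mathrm{Id}$. Its Schur complement vanishes exactly when

$$
A=\Lambda_1+\Delta_{11}-\Delta_{12}(\Lambda_2+\Delta_{22})^{-1}\Delta_{21}.
$$

The right side is symmetric and continuous in $A$, and its norm is at most $\lambda+\lambda/10+\lambda/90<2\lambda$. Brouwer's theorem gives a solution. For that solution, $-\frac12JD'J$ is positive semidefinite of rank $n-1-k$. It is thus the Gram matrix of points in $\mathbb R^{n-1-k}$, and their squared distances are the entries of $D'$. ∎

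Taking $k=\lceil2n^{1/11}\rceil$ and combining the two theorems gives a polynomial bound on each side.

**Corollary 4.2 (The boundary regime).** *If $|d-n|\le n^{1/11}$, then with high probability*

$$
n^{1/11}\le\min\{d,n\}-\operatorname{odim}(X)\le n^{1-\gamma}.
$$

## 5. Almost Every Ordering Needs Nearly $n$ Dimensions

The bounds of [5] and [1, Theorem D.1] count sign patterns in the $mn$ coordinates of a realization. That count becomes vacuous near $m=n/2$. We count in the space of distances instead, where low rank has large codimension.

**Theorem 5.1 (Ordinal capacity near full dimension).** *Let $1\le s\le n-2$, and suppose that $q=s(s+1)/2$ is at least $6n\log n$. The fraction of strict orderings of the pairs that are realizable in $\mathbb R^{n-1-s}$ is at most*

$$
n\left(\frac{6e\,n\log n}{q}\right)^{q}.
$$

*In particular, almost every ordering has ordinal dimension at least $n-\lceil6\sqrt{n\log n}\rceil$.*

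Stirling numbers count the orderings induced by a generic linear space [14, 15]. The proof carries Zaslavsky's deletion–restriction argument [16] over to a curved manifold.

*Proof.* Put $N=\binom n2$ and $m=n-1-s$. The map $W\mapsto-\frac12JWJ$ identifies $\mathbb R^N$ with the symmetric operators on $\mathbf 1^\perp$. Those of rank exactly $m$ form a smooth manifold $M$ of codimension $q$. The orderings are the chambers of the arrangement of hyperplanes $\{W_e=W_f\}$.

A realization in $\mathbb R^m$ can be perturbed to have affine dimension $m$, so $M$ meets every realizable chamber. Translate $M$ by a small generic vector. It still meets these open chambers, and by Sard's theorem it is transverse to every flat of the arrangement.

Let $b_k$ be the largest number of components of $M\cap F$ over flats $F$ of dimension $k$. Transversality gives $b_k=0$ for $k<q$. For general $k$, the set $M\cap F$ is the projection of a real algebraic set in $\mathbb R^{k+1}$. Its equations say that all $(m+1)$-minors vanish and that an extra variable is the reciprocal of the sum of the principal $m$-minors. These equations have degree at most $n$. By Milnor [17], such a set has at most $n(2n-1)^k$ components, so $b_k\le n(2n)^k$.

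For an arrangement $\mathcal A$, let $w_k(\mathcal A)$ be the absolute value of the degree-$k$ coefficient of its characteristic polynomial. We claim that $M\setminus\bigcup\mathcal A$ has at most $\sum_kw_k(\mathcal A)b_k$ components. We prove this by induction on the number of hyperplanes, for all transverse manifolds obeying the bounds $b_k$.

The empty arrangement is immediate. Otherwise, choose $H\in\mathcal A$, and let $\mathcal A'$ and $\mathcal A''$ be the deletion of $H$ and the restriction to $H$. Cutting the manifold $M\setminus\bigcup\mathcal A'$ along $H$ adds at most one component for each component of $(M\cap H)\setminus\bigcup\mathcal A''$. Within $H$, the manifold $M\cap H$ is transverse to the flats of $\mathcal A''$. The identity $w_k(\mathcal A)=w_k(\mathcal A')+w_k(\mathcal A'')$ completes the induction.

For our arrangement, $\sum_kw_kt^k=t(t+1)\cdots(t+N-1)$. For any $x\ge1$, the realizable fraction is therefore at most

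$$
\frac n{N!}\sum_{k\ge q}w_k(2n)^k\le nx^{-q}\prod_{j=1}^N\Bigl(1+\frac{2nx-1}j\Bigr)\le nx^{-q}e^{6nx\log n}.
$$

Take $x=q/(6n\log n)$. Finally, $s=\lceil6\sqrt{n\log n}\rceil$ gives $q\ge18n\log n$, and the bound is at most $n(e/3)^q\to0$. ∎

## 6. Discussion

**What nonlinearity buys.** For $d\le n-n^{1-\gamma}$, keeping the order of the distances costs exactly as many coordinates as keeping their values. Training, adaptivity, and unlimited numerical precision do not change this.

**Scope.** The theorems concern exact preservation of all comparisons between pairs. We do not address the further suggestion in [1, Conjecture D.2] about minimum Kendall distance. The proof of Theorem 3.1 gives the unoptimized value $\gamma=10^{-9}$, so that theorem is purely asymptotic. Theorem 5.1 is explicit at finite $n$.

## 7. Research Directions

**Conjecture 7.1 (Location of the boundary).** For fixed $\varepsilon>0$, with high probability, $\operatorname{odim}(X)=d$ if $d\le n-n^{1/2+\varepsilon}$, and $\operatorname{odim}(X)<d$ if $d\ge n-n^{1/2-\varepsilon}$.

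Our evidence is only heuristic. At $d=n-s$, the least positive Gram eigenvalue has order $s^2/n$. Removing it imposes about $s^2$ equations. A monotone distortion with $s^2$ pieces appears able to move the relevant block by about $\sqrt n/s$, and the two scales meet at $s=\sqrt n$.

**Research Direction 7.2 (Shared-query comparisons).** Determine the exact dimension when each point need only rank the others correctly. Each row then has its own monotone function, and our compression step no longer applies.

## 8. Conclusion

The distance ordering of a Gaussian cloud determines its dimension exactly once the sample has $d+O(d^{1-\gamma})$ points, and a polynomial excess of points is necessary. For larger ambient dimension, and for uniformly random orderings, the universal bound $n-2$ is attained up to lower-order terms.

## Appendix A. Proof of Theorem 3.1

### A.1 Standard tools

**Fact 1** [18]. Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Each of the events $s_{\min}(\Gamma)<\sqrt a-\sqrt b-t$ and $\|\Gamma\|>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$.

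**Fact 2** [19]. For $1\le k\le M$, there is a subspace of $\mathbb R^M$ of codimension at most $k$ on which $\|\alpha\|_1\ge c\sqrt{k/\log(eM/k)}\,|\alpha|$.

**Fact 3** [20]. Let $\theta$ be uniform on the unit sphere, and let $u_j$ be unit vectors with $\sum_ju_ju_j^\top\preceq b\,\mathrm{Id}$. For nonnegative measurable $h_j$,

$$
\mathbb E\prod_jh_j(\langle\theta,u_j\rangle)\le\prod_j\bigl(\mathbb E\,h_j(\langle\theta,u_j\rangle)^{2b}\bigr)^{1/(2b)}.
$$

**Fact 4** [21]. For symmetric $m\times m$ matrices $A_i$ and independent fair signs $\epsilon_i$,

$$
\Pr\Bigl(\lambda_{\max}\bigl(\textstyle\sum_i\epsilon_iA_i\bigr)\ge t\Bigr)\le m\exp\Bigl(-\frac{t^2}{2\|\sum_iA_i^2\|}\Bigr).
$$

### A.2 Notation and typical events

Until Section A.7, assume that $d\ge n/2$ and that $n$ is large. All estimates are uniform in $d$. Set

$$
\gamma=10^{-9},\quad\beta=10^{-4},\quad s=\lfloor n^{1-\gamma}\rfloor,\quad d_*=\min\{d,n-s\},\quad\ell=\sqrt{\log n},\quad L=n^{1/500}.
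$$

We must exclude a realization in $\mathbb R^{d_*-1}$.

Write $X_i=R_iu_i$ with $u_i=g_i/|g_i|$, where the $g_i$ are independent standard Gaussian vectors, independent of the radii $R_i$. Let $U$ and $G$ have rows $u_i$ and $g_i$. With $r_i=(R_i^2-d)/(2\sqrt d)$ and $\rho_{ij}=R_iR_j/d$, the standardized distances are

$$
\xi_{ij}=\frac{D_{ij}-2d}{2\sqrt d}=r_i+r_j-\rho_{ij}\sqrt d\,\langle u_i,u_j\rangle .
$$

Let $I=\{i:|r_i|\le\beta\ell\}$ and $T_0=\{i:|r_i|\le n^{-0.1}\}$. Choose the held-out set $T\subseteq T_0$ by independent fair coins, and put $S=I\setminus T$. For $i,j\in I$, we have $\rho_{ij}=1+O(\ell/\sqrt n)$.

Let $Z=\sqrt d\,\theta_1$, with $\theta$ uniform on $S^{d-1}$. Then $\mathbb EZ^2=1$, $\mathbb EZ^4\le3$, and $\Pr(|Z|>z)\le2e^{-z^2/2}$. Let $p$ be its density, and put $\kappa(z)=\mathbb E[Z\mathbf 1_{\{Z\ge z\}}]$. Up to bounded normalizing constants,

$$
p(z)\propto(1-z^2/d)_+^{(d-3)/2},\qquad\kappa(z)\propto(1-z^2/d)_+^{(d-1)/2}.
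$$

Both logarithms are $6\ell$-Lipschitz on $[-5\ell,5\ell]$. For $|z|\ge3.9\ell$, both $\kappa(z)$ and $\Pr(|Z|\ge|z|)$ are at most $n^{-7}$.

Given the radii, $\xi_{ij}$ has density $p_{ij}(y)=p(y_{ij})/\rho_{ij}$, where $y_{ij}=(y-r_i-r_j)/\rho_{ij}$. Suppose $i,j\in I$. If $|y|>4\ell$, then $|y_{ij}|\ge3.9\ell$. If $|y|\le4\ell$, then $|y_{ij}-y|\le2\beta\ell+1$. Since $n^{12\beta+o(1)}\le L^{2/3}$, we obtain

$$
\frac{p_{ij}(y)}{p(z)},\ \frac{\kappa(y_{ij})}{\kappa(y)}\in[L^{-2/3},L^{2/3}]\qquad\text{for }|y|\le4\ell,\ |z-y|\le3. \tag{4}
$$

A *profile* is a nondecreasing right-continuous function $\psi:\mathbb R\to[-3,3]$ with $\psi(0)=0$. Write $\sigma^2=\sigma(\psi)^2=\mathbb E\psi(Z)^2$. The profile is *active* if $\sigma^2\ge1/(nL^2)$.

**Lemma A.1.** *The following hold with high probability.*

- **(E1)** $|S|\ge n-s/2+1$ and $cn^{0.9}\le|T|\le|T_0|\le Cn^{0.9}$.
- **(E2)** $|\langle u_i,u_j\rangle|\le2.5\ell/\sqrt d$ for $i\ne j$, $\|U\|\le3$, and $\|U-G/\sqrt d\|\le n^{-1/3}$.
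- **(E3)** The values $\xi_{ij}$ of distinct pairs differ by more than $n^{-5}$.
- **(E4)** For distinct $i,j\in I$, some $k\in I\setminus\{i,j\}$ has $\xi_{ik}<0$ and $\xi_{jk}<0$.
- **(E5)** Every profile satisfies $\sum_{i\ne j\in I}\psi(\xi_{ij})^2\le Ln^2\sigma(\psi)^2$.

*Proof.* The chi-square Chernoff bound gives $\Pr(i\notin I)\le2n^{-\beta^2/2}=o(s/n)$. The Berry–Esseen theorem gives $\Pr(i\in T_0)=\Theta(n^{-0.1})$. Markov's inequality and binomial concentration then prove (E1).

The first part of (E2) is a union bound. The other two parts follow from Fact 1 and the high-probability bound $\max_i\bigl||g_i|/\sqrt d-1\bigr|\le C\ell/\sqrt d$. By (2), (E3) fails with probability $O(1/n)$.

For (E4), condition on the radii and on $u_i,u_j$, which we may assume nearly orthogonal. Let $e$ be their unit bisector. The projection $x$ of $\sqrt d\,u_k$ onto their span has density at least $ce^{-|x|^2}$ for $|x|\le\ell$. It therefore lies within distance $1$ of $8\beta\ell e$ with probability at least $n^{-1/2}$. In that case $\langle x,u_i\rangle$ and $\langle x,u_j\rangle$ are at least $3\beta\ell$, so $\xi_{ik},\xi_{jk}<0$. These events are independent over $k\in I\setminus\{i,j\}$. A union bound over $i,j$ proves (E4).

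Under (E2), $|\xi_{ij}|\le3\ell$ on $I$. Cover this range by $O(\ell)$ intervals $Q=[y,y+1)$ with $y\in\mathbb Z$. Let $Q'$ be the next such interval away from zero. By (4) and Markov's inequality, $Q$ contains at most $Ln^2\Pr(Z\in Q')$ of these values $\xi_{ij}$, except with probability $L^{-1/3}$. Every profile has $\sup_Q\psi^2\le\inf_{Q'}\psi^2$. Summing over $Q$ proves (E5). ∎

### A.3 Compressing the distortion

For a profile $\psi$, let $W^\psi$ be the $I\times I$ matrix with zero diagonal and off-diagonal entries $1+\psi(\xi_{ij})$. From now on, $W$ is also restricted to $I\times I$.

**Lemma A.2.** *There is a deterministic family $\mathcal F$ of active profiles, with $\log|\mathcal F|\le Cn^{3/4}\log^2n$, that has the following property. Under (E1)–(E5), every realization in $\mathbb R^{d_*-1}$ can be rescaled, without reference to the coins, so that $\max W_{ij}\le4$ and, for some $\psi\in\mathcal F$,*

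$$
\|W-W^\psi\|_F\le\eta:=Ln^{1/4}\sigma(\psi).
$$

*Proof.* Divide $\mathbb R$ into cells $[tn^{-5},(t+1)n^{-5})$, $t\in\mathbb Z$. Let $\varphi(y)$ be the largest $W_{ij}$ whose $\xi_{ij}$ lies in or to the left of the cell of $y$. If there is none, let $\varphi(y)=0$. By (E3), $\varphi(\xi_{ij})=W_{ij}$. By (E4) and the triangle inequality, $0<\max W_{ij}\le4\varphi(0)$. Rescale so that $\varphi(0)=1$. Then $\psi_0=\varphi-1$ is a profile.

Let $\Psi_0$ have zero diagonal and entries $\psi_0(\xi_{ij})$, so that $W=\mathbf 1\mathbf 1^\top-\mathrm{Id}+\Psi_0$. The affine dependencies among $(Y_i)_{i\in I}$ form a space of dimension at least $|I|-d_*\ge s/2$. On this space, (1) gives $\alpha^\top\Psi_0\alpha=|\alpha|^2$. Hence $\|\Psi_0\|_F^2\ge s/2$.

Put $K=n^{3/4}$. Round $\psi_0$ toward zero to the levels $0$ and $\pm3(1-1/K)^t$, for integers $0\le t\le3K\log n$. The result is a profile $\psi$ with $|\psi-\psi_0|\le|\psi_0|/K+n^{-2}$. It takes $O(K\log n)$ prescribed values and jumps only at cell boundaries in $[-n,n]$. There are at most $\exp(CK\log^2n)$ such profiles, and we let $\mathcal F$ consist of the active ones.

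The matrix $\Psi$ associated with $\psi$ satisfies

$$
\|W-W^\psi\|_F=\|\Psi_0-\Psi\|_F\le\frac{2\|\Psi_0\|_F}K\le\frac{4\|\Psi\|_F}K.
$$

Together with (E5), this gives $s/8\le\|\Psi\|_F^2\le Ln^2\sigma^2$. Thus $\psi$ is active, and $4\|\Psi\|_F/K\le\eta$. ∎

### A.4 Moments of a fixed profile

In this subsection and the next, condition on radii and coins satisfying (E1), and fix an active profile $\psi$. For $i\in T$ and $j\in S$, define the odd function

$$
f_{ij}(z)=\tfrac12\bigl[\psi(r_i+r_j+\rho_{ij}z)-\psi(r_i+r_j-\rho_{ij}z)\bigr].
$$

Put $\sigma_{ij}^2=\mathbb Ef_{ij}(Z)^2$, $a_{ij}=\mathbb E[Zf_{ij}(Z)]$, and $a=\mathbb E[Z\psi(Z)]$.

**Lemma A.3.** *For $i,i'\in T$ and $j\in S$, we have $a_{ij}\ge0$ and*

$$
\frac{\sigma^2}L\le\sigma_{ij}^2\le L\sigma^2,\qquad\frac aL-n^{-6}\le a_{ij}\le La+n^{-6},\qquad|a_{ij}-a_{i'j}|\le n^{-0.09}a_{i'j}+n^{-6}.
$$

*Proof.* By (4), $\sigma_{ij}^2\le\mathbb E\psi(\xi_{ij})^2\le L^{2/3}\sigma^2+9n^{-7}\le L\sigma^2$.

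For the lower bound, put $\mu=\psi(r_i+r_j)$. The two values of $\psi$ in $f_{ij}(z)$ lie on opposite sides of $\mu$. Hence

$$
\sigma_{ij}^2\ge\tfrac12\mathbb E(\psi(\xi_{ij})-\mu)^2\ge\tfrac12L^{-2/3}\bigl(\operatorname{Var}\psi(Z)-36n^{-7}\bigr).
$$

The positive and negative parts of $\psi(Z)$ are each supported on an event of probability at most $1/2$. Therefore $|\mathbb E\psi(Z)|\le\sigma/\sqrt2$ and $\operatorname{Var}\psi(Z)\ge\sigma^2/2$, which proves the lower bound.

Next, $a=\int\kappa(y)\,d\psi(y)$ and $a_{ij}=\int\kappa(y_{ij})\,d\psi(y)$, where $d\psi$ is a positive measure of mass at most $6$. The range $|y|>4\ell$ contributes at most $6n^{-7}$ to each integral. On the remaining range, (4) gives the second claim. There we also have $|y_{ij}-y_{i'j}|\le3n^{-0.1}$, so $\kappa(y_{ij})/\kappa(y_{i'j})=1+O(\ell n^{-0.1})$. This gives the third claim. ∎

### A.5 A space of detectable candidates

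Put $\tau=\sigma/L^6$.

**Lemma A.4.** *Outside an event of probability $\exp(-n^{0.9})$ determined by $(g_j)_{j\in S}$, the following holds whenever the rows indexed by $S$ satisfy (E2). There is a subspace $\mathcal V\subseteq\mathbf 1^\perp\subseteq\mathbb R^S$, determined by these rows and of dimension at least $d_*$, such that*

$$
\Pr_{u_i}\Bigl(\Bigl|\sum_{j\in S}\alpha_j\psi(\xi_{ij})-z\Bigr|>\tau\Bigr)\ge\frac1{2L^{28}}
$$

*for every unit vector $\alpha\in\mathcal V$, every $i\in T$, and every $z\in\mathbb R$.*

*Proof.* Here $U$ and $G$ contain only the rows in $S$. Fix $i\in T$, put $\theta=-u_i$, and write

$$
\phi_j=f_{ij}(\sqrt d\,\langle\theta,u_j\rangle),\qquad\Phi=\sum_j\alpha_j\phi_j .
$$

Then $\Phi$ is the odd part, in $\theta$, of the sum in the statement. Whenever $|\Phi(\theta)|>\tau$, that sum is farther than $\tau$ from $z$ at $\theta$ or at $-\theta$. It suffices to prove $\Pr(|\Phi|>\tau)\ge L^{-28}$.

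*Covariances.* Expand each $f_{ij}$ in the orthonormal polynomials of $Z$. Only odd degrees occur, and the coefficient of degree one is $a_{ij}$. By the Funk–Hecke formula, components of different degrees are uncorrelated. The degree-$k$ polynomials in directions $u_j,u_l$ have correlation $P_k(\langle u_j,u_l\rangle)$, where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$.

Laplace's formula reads $P_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^k$, with $\omega$ a coordinate of a uniform point of $S^{d-2}$. The base has modulus at most one. For $k\ge3$ and $|t|\le2.5\ell/\sqrt d$, it follows that

$$
|P_k(t)|\le\mathbb E(t^2+\omega^2)^{3/2}\le n^{-1.4}.
$$

Let $A=\operatorname{diag}(a_{ij})_{j\in S}$. By Cauchy–Schwarz and Lemma A.3, the covariance matrix of $(\phi_j)$ is

$$
\Sigma=\operatorname{diag}(\sigma_{ij}^2)_{j\in S}+A(UU^\top-\mathrm{Id})A+\mathcal E,\qquad\|\mathcal E\|\le n^{-0.4}L\sigma^2. \tag{5}
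$$

Since $a_{ij}\le\sigma_{ij}$ and $\|UU^\top-\mathrm{Id}\|\le8$, we get $\|\Phi\|_{L^2}^2\le10L\sigma^2\le L^2\sigma^2$.

*Reduction to a test function.* It is enough to find $H(\theta)$ with

$$
\|H\|_{L^4}\le1,\qquad\mathbb E[\Phi H]\ge2\tau. \tag{6}
$$

Indeed, Hölder's inequality gives $\mathbb E[\Phi H]\le\tau+L\sigma\Pr(|\Phi|>\tau)^{1/4}$, and the required bound follows. We now choose $\mathcal V$, independently of $i$, according to the size of $a$.

*Case 1: $a\ge\sigma/L^3$.* Fix $i_0\in T$ and put $\bar a_j=a_{i_0j}$. Lemma A.3 gives $\bar a_j\ge a/(2L)$ and $|a_{ij}-\bar a_j|\le2n^{-0.09}\bar a_j$. The vector $\zeta=(1/\bar a_j)_j$ does not depend on $G$. In an orthonormal basis of $\zeta^\perp$, the projection of $G$ onto $\zeta^\perp$ is therefore an $M\times d$ standard Gaussian matrix, with $n-s/2\le M\le n$.

If $d\le M-s/4$, let $\mathcal W\subseteq\zeta^\perp$ be its column space. Otherwise $d_*=n-s\le d-s/4$, and we let $\mathcal W$ be the span of the first $d_*$ basis vectors. In either case $\dim\mathcal W\ge d_*$. By Fact 1, except with probability $e^{-cs^2/n}\le\exp(-n^{0.9})$,

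$$
|G^\top x|\ge\frac s{16n}\sqrt d\,|x|\qquad(x\in\mathcal W).
$$

By (E2), $|U^\top x|\ge|x|/L$ on $\mathcal W$.

Let $\mathcal V=\{\alpha:(\bar a_j\alpha_j)_j\in\mathcal W\}$. This space lies in $\mathbf 1^\perp$. For a unit vector $\alpha\in\mathcal V$ and $x=(\bar a_j\alpha_j)_j$,

$$
|U^\top A\alpha|\ge\bigl(L^{-1}-6n^{-0.09}\bigr)|x|\ge\frac a{4L^2}.
$$

Rotational symmetry gives $\mathbb E[\Phi\sqrt d\,\theta]=U^\top A\alpha$. Let $e$ be the direction of this vector, and take $H=\frac12\sqrt d\,\langle\theta,e\rangle$. Then $\|H\|_{L^4}\le1$ and $\mathbb E[\Phi H]\ge\sigma/(8L^5)$, which proves (6).

*Case 2: $a<\sigma/L^3$.* Apply Fact 2 with $k=\lfloor s/4\rfloor$, and intersect the resulting subspace with $\mathbf 1^\perp$. This gives a space $\mathcal V$ of dimension at least $n-s\ge d_*$, on which $\|\alpha\|_1\ge\sqrt n\,|\alpha|/L$. Put

$$
H_0=n^{-1/2}\sum_j\operatorname{sgn}(\alpha_j)\phi_j .
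$$

Now $\|A\|\le2\sigma/L^2$, so the last two terms of $\Sigma$ in (5) have total norm at most $33\sigma^2/L^4$. Hence

$$
\mathbb E[\Phi H_0]\ge\frac{\sigma^2}L\cdot\frac{\|\alpha\|_1}{\sqrt n}-\frac{33\sigma^2}{L^4}\ge\frac{\sigma^2}{2L^2}.
$$

To bound $H_0$, put $t=1/(L^2\sigma)$. Because $\psi$ is active, $|18tn^{-1/2}\phi_j|\le54/L\le1$. Apply Fact 3 with $b=9$, using $\mathbb E\phi_j=0$ and $e^x\le1+x+x^2$ for $|x|\le1$. This gives

$$
\mathbb Ee^{\pm tH_0}\le\prod_j\bigl(1+324t^2\sigma_{ij}^2/n\bigr)^{1/18}\le e^{18/L^3}\le2 .
$$

Thus $\|H_0\|_{L^4}\le CL^2\sigma$. The function $H=H_0/(CL^2\sigma)$ has $\mathbb E[\Phi H]\ge c\sigma/L^4$, which proves (6). ∎

### A.6 The contradiction

*Every candidate fails on the held-out points.* For each $\psi\in\mathcal F$, let $\mathcal V_\psi$ be the space from Lemma A.4. Using only the radii, the coins, and $(g_j)_{j\in S}$, choose a unit vector $\alpha_\psi\in\mathcal V_\psi$ that minimizes $|JW^\psi_{SS}\alpha|$. Extend it by zero to $I$.

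Given these data, the variables

$$
(W^\psi\alpha_\psi)_i=\sum_{j\in S}\alpha_{\psi,j}\psi(\xi_{ij}),\qquad i\in T,
$$

are independent and lie in $[-3\sqrt n,3\sqrt n]$. Cover this interval by a grid of mesh $\tau$, which needs at most $n^2$ points. Fix a grid point. By Lemma A.4 and the Chernoff bound, at least $|T|/(4L^{28})$ of the variables are farther than $\tau$ from it, except with probability

$$
\exp\bigl(-|T|/(16L^{28})\bigr)\le\exp(-cn^{0.844}).
$$

This probability, and the exceptional probability in Lemma A.4, both survive a union bound over the grid and over $\mathcal F$. The minimizing $z$ below is an average of the variables, so it lies within $\tau/2$ of a grid point. With high probability, every $\psi\in\mathcal F$ therefore satisfies

$$
\min_{z\in\mathbb R}\sum_{i\in T}\bigl((W^\psi\alpha_\psi)_i-z\bigr)^2\ge\frac{|T|\tau^2}{16L^{28}}\ge n^{0.8}\sigma(\psi)^2. \tag{7}
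$$

*The held-out points are representative.* Whenever a realization in $\mathbb R^{d_*-1}$ exists, select one as a function of the ordering. Scale it as in Lemma A.2, and place the origin at the centroid of $(Y_i)_{i\in I\setminus T_0}$. None of these choices uses the coins, and $|Y_i|^2\le4$ for $i\in I$.

Condition on $X$, and put

$$
\Xi=\sum_{i\in T_0}Y_iY_i^\top+64\log n\cdot\mathrm{Id},\qquad A_i=\Xi^{-1/2}Y_iY_i^\top\Xi^{-1/2}.
$$

Then $\|\sum_{i\in T_0}A_i^2\|\le1/(16\log n)$. Apply Fact 4 with $t=1/2$, taking $\epsilon_i=1$ exactly when $i\in T$. With probability at least $1-1/n$, we have $\sum_{i\in T_0}\epsilon_iY_iY_i^\top\preceq\Xi/2$. Since $T_0\setminus T\subseteq S$, rearranging gives

$$
\sum_{i\in T}Y_iY_i^\top\preceq3\sum_{j\in S}Y_jY_j^\top+64\log n\cdot\mathrm{Id}. \tag{8}
$$

*A realization would make one candidate succeed.* Suppose that a realization exists and that (E1)–(E5), (7), and (8) hold. Take $\psi$ and $\eta$ from Lemma A.2, and write $\alpha=\alpha_\psi$.

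Since $\dim\mathcal V_\psi>d_*-1$, some unit vector $\alpha'\in\mathcal V_\psi$ has $\sum_j\alpha'_jY_j=0$. By (1), $JW_{SS}\alpha'=0$. The minimality of $\alpha$ then gives

$$
|JW_{SS}\alpha|\le|JW^\psi_{SS}\alpha|+\eta\le|JW^\psi_{SS}\alpha'|+\eta\le2\eta .
$$

Let $v$ and $z$ be associated with $\alpha$ as in (1), and let $\bar Y$ be the centroid of $(Y_j)_{j\in S}$. The last inequality and (1) imply

$$
|v|^2\le\eta,\qquad\sum_{j\in S}\langle v,Y_j-\bar Y\rangle^2\le\eta^2 .
$$

The origin is the centroid of the points indexed by $I\setminus T_0$, which make up at least half of $S$. Jensen's inequality gives $|S|\langle v,\bar Y\rangle^2\le2\eta^2$, and hence $\sum_{j\in S}\langle v,Y_j\rangle^2\le3\eta^2$. By (1) and (8),

$$
\sum_{i\in T}\bigl((W^\psi\alpha)_i-z\bigr)^2\le2\eta^2+8\sum_{i\in T}\langle v,Y_i\rangle^2\le C(\eta^2+\eta\log n).
$$

Here $\eta^2=L^2n^{1/2}\sigma^2$. Because $\psi$ is active, also $\eta\le L^2n^{3/4}\sigma^2$. The right side is therefore at most $Cn^{0.754}\sigma^2\log n$, contradicting (7). This proves Theorem 3.1 for $d\ge n/2$.

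### A.7 Smaller ambient dimension

Let $\delta(n)\to0$ be the supremum of the failure probabilities over $d\ge n/2$. Choose $d_0$ so that $\delta(2d)\le1/2$ and $(2d)^{1-\gamma}\le d$ for all $d\ge d_0$.

If $d_0\le d<n/2$, split the sample into disjoint blocks of $2d$ points. A realization of the sample realizes every block, so

$$
\Pr(\operatorname{odim}(X)<d)\le\delta(2d)^{\lfloor n/(2d)\rfloor}.
$$

For $d\ge\sqrt n$ the base tends to zero, and for $d<\sqrt n$ the exponent tends to infinity. The bound thus tends to zero uniformly.

Finally, fix $d<d_0$ and take $d+1$ affinely independent points in $\mathbb R^d$. For each partition of them into two nonempty parts, add two points whose perpendicular bisector strictly separates the parts. By Radon's theorem, the resulting comparisons cannot be realized in $\mathbb R^{d-1}$. They hold on a nonempty open set of configurations, so a Gaussian block of this fixed size satisfies them with positive probability. Disjoint blocks again make the failure probability tend to zero. ∎
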